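\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\R{{\bf R}}
\newcommand\bz{{\bf 0}}
\newcommand\one{{\bf 1}}
\newcommand\bc{{\bf c}}
\newcommand\e{{\bf e}}
\newcommand\f{{\bf f}}
\newcommand\p{{\bf p}}
\newcommand\br{{\bf r}}
\newcommand\s{{\bf s}}
\newcommand\bt{{\bf t}}
\newcommand\bu{{\bf u}}
\newcommand\bv{{\bf v}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\bl{\boldsymbol\ell}
\newcommand\bn{\boldsymbol\nu}
\newcommand\bo{\boldsymbol\omega}
\newcommand\bxi{\boldsymbol\xi}
\newcommand\bet{\boldsymbol\eta}
\newcommand\eps{\varepsilon}
\title{On the undecidability of local search for nonnegative matrix
factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Vavasis showed that exact nonnegative matrix factorization amounts to
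placing a simplex between a point set and a polyhedron, and he proposed to
search for the simplex by moving one vertex at a time. We ask whether one
can tell where such a search leads. We prove that three questions are
undecidable in a fixed dimension: (1) whether the search, with the 2-norm
criterion, succeeds from a given rational start, even when the matrix to be
factored is the identity; (2) whether two solutions of a fixed instance are
joined by one-vertex moves; and (3) for every other criterion, whether some
run of the search succeeds.
\end{abstract}

\section{Local search for exact NMF}

Exact nonnegative matrix factorization (NMF) asks whether a nonnegative
matrix $A$ of rank $k$ is a product $WH$ of nonnegative matrices with inner
dimension $k$. Vavasis \cite{Vavasis} proved this problem NP-hard by way of
an equivalent geometric problem, INTERMEDIATE SIMPLEX. Its data are a
polyhedron $P$ in a Euclidean space of dimension $k-1$ and a finite set
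$S\subset P$ that affinely spans the space. A solution is a simplex $T$ with
$S\subset T\subset P$. The vertices of $T$ give the rows of $H$, and the
barycentric coordinates of the points of $S$ give the rows of $W$. We take
the space to be the hyperplane of vectors in $\R^k$ with coordinate sum 1.

Section 4 of \cite{Vavasis} proposes a heuristic. Let $T\supset S$ be a
simplex with vertices $\bv_1,\ldots,\bv_k$, not necessarily in $P$. Let
$F_i$ be the set of positions of $\bv_i$ that keep $S$ covered when the other
vertices are held fixed. A {\em step at $i$} moves $\bv_i$ to a point of
$F_i$ that minimizes a criterion of infeasibility. Until
Section~\ref{sec:other} the criterion is the one named in \cite{Vavasis}, the
2-norm distance to $P$, so that a step is a convex quadratic program. A
{\em run} is a sequence of steps. It is {\em fair} if every index occurs
infinitely often, as in the cyclic order, and it {\em succeeds} if it reaches
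a solution.

Single steps are easy to compute. Our question is whether one can tell what
a sequence of them will achieve. We consider two versions.

\vspace{0.1in}
\underline{\bf SUCCESS:} Given a rational instance $(S,P)$ and a rational
simplex $T\supset S$, does some run starting from $T$ succeed?

\vspace{0.1in}
\underline{\bf ONE-VERTEX CONNECTIVITY:} Given a rational instance and two
rational solutions, are they joined by a finite sequence of solutions in
which consecutive members differ in one vertex?

\vspace{0.1in}
Both problems turn out to be undecidable. Our main result is that SUCCESS is
undecidable already for $A=I$, with $P$ a regular simplex of fixed dimension
and $S$ its vertex set. On the starting simplices that we construct there
are no ties, and all fair runs have the same outcome. Thus the heuristic can
simulate an arbitrary computation while it tries to factor the identity
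matrix.

The earlier hardness results for NMF concern decidable questions. The
existence of a factorization is decidable \cite{CR}, in polynomial time for
fixed $k$ \cite{AGKM,Moitra}. Nonnegative rank and the nested polytope
problem are complete for the existential theory of the reals
\cite{Shitov,DHM}. The space of solutions, studied by Mond, Smith and van
Straten \cite{MSS}, is semialgebraic, so one can decide whether two
solutions are joined by a {\em continuous} path \cite{BPR}. We know of no
earlier analysis of the heuristic itself. Lu et al.~\cite{Lu}, who develop a
related method, remark that it was not evaluated.

There are results of a similar flavor for other algorithms. Predicting the
simplex method is PSPACE-complete \cite{FS}, and replicator dynamics on a
suitable game is Turing complete \cite{AFP}. Boche, Pohl and Poor \cite{BPP}
construct computable objective functions for which block coordinate descent
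has noncomputable steps or limits. In our main result there is no freedom to
design the objective, and the whole computation is held in the starting
point.

Section~\ref{sec:lemmas} contains two preliminary lemmas.
Section~\ref{sec:main} proves the main result, Section~\ref{sec:conn} treats
connectivity, and Section~\ref{sec:other} treats arbitrary criteria.

\section{Steps of the search and steps of a machine}
\label{sec:lemmas}

In this section and the next, $S=\{\e_1,\ldots,\e_k\}$ is the set of unit
vectors and $P$ is its convex hull. Given $T\supset S$, write
$\e_s=\sum_iW_{si}\bv_i$. The {\em carrier} of $s$ is
$C(s)=\{i:W_{si}>0\}$. We say that $i$ is {\em blocked toward} $j$ if some
carrier contains $i$ but not $j$.

\begin{lemma}\label{lem:step}
{\rm (a)} Let $\bn=\bv_i-\e_i$. Suppose that $\bn\cdot(\e_s-\e_i)<0$ for all
$s\ne i$. Suppose also that $\bn\cdot(\bv_j-\bv_i)\le0$ for all $j\ne i$,
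with equality unless $i$ is blocked toward $j$. Then $\bv_i$ is the unique
point of $F_i$ nearest to $P$.

{\rm (b)} Suppose that every $\bv_j$, $j\ne i$, has $i$th coordinate less
than $1$. If $\bv_i=\e_i$, or if $i$ lies in no carrier other than $C(i)$,
then $F_i\cap P=\{\e_i\}$. The step at $i$ then makes $C(i)=\{i\}$ and
changes no other carrier.
\end{lemma}

\begin{proof}
(a) Let $\x=\sum_j\tau_j\bv_j\in F_i$, where $\sum_j\tau_j=1$. Suppose
$C(s)$ contains $i$ but not $j$. Write
$\e_s=\mu\x+\sum_{l\ne i}\mu_l\bv_l$ with nonnegative coefficients. Then
$\mu\tau_i=W_{si}>0$ and $\mu\tau_j+\mu_j=0$, so $\tau_j\le0$. It follows
that $\bn\cdot(\x-\bv_i)=\sum_{j\ne i}\tau_j\,\bn\cdot(\bv_j-\bv_i)\ge0$.
Hence, for every $\p\in P$,
$$\bn\cdot(\x-\p)\ge\|\bn\|^2+\bn\cdot(\e_i-\p)\ge\|\bn\|^2.$$
By the Cauchy--Schwarz inequality, $\|\x-\p\|\ge\|\bn\|$, with equality only
for $\p=\e_i$ and $\x=\bv_i$.

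(b) Under either hypothesis, replacing $\bv_i$ by $\e_i$ leaves the
expansions of the other points of $S$ intact, so $\e_i\in F_i$. To cover
$\e_i$, a point of $F_i$ must have $i$th coordinate at least 1. The only
such point of $P$ is $\e_i$.
\end{proof}

A two-counter machine has finitely many instructions of three kinds: add 1
to a counter and jump; test a counter, jumping to one instruction if it is
zero and otherwise subtracting 1 and jumping to another; and a single
instruction {\em halt}. By a theorem of Minsky \cite[Ch.~14]{Minsky}, there
is such a machine for which the set
$$K=\{n:\mbox{the machine halts when started with counters $(n,0)$}\}$$
is undecidable. We fix this machine, and we may assume that it empties both
counters before halting.

It is well known that piecewise linear maps can simulate machines
\cite{KCG,SS}. We need a map of a particular form. Below, $(\cdot)_+$ is the
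entrywise positive part.

\begin{lemma}\label{lem:machine}
There are an integer $d\times d$ matrix $B$, an integer vector $\bet$, and a
positive integer vector $\x^0$ computable from $n$, with the following
properties. The iterates $\x^{m+1}=\Psi(\x^m)$ of
$$\Psi(\x)=\x+(B\x)_+$$
satisfy $\x^{m+1}\le2\x^m$. There is an $m_0\le\infty$, finite exactly when
$n\in K$, such that $\bet\cdot\x^m=1$ for $m<m_0$, while $\bet\cdot\x^m=0$
and $(B\x^m)_+=\bz$ for $m\ge m_0$. Neither $B$ nor $\bet$ depends on $n$.
\end{lemma}

\begin{proof}
Give each addition $I$ one event ${\rm inc}_I$, and each test $I$ four events
${\rm test}_I$, ${\rm flag}_I$, ${\rm zero}_I$, ${\rm dec}_I$. For each
event $E$, one coordinate of $\x$ holds $1+\#E$, where $\#E$ counts its
occurrences and is initially 0. Two more coordinates hold $1$ and $n+1$;
their rows of $B$ are zero. Thus $1$, $n$ and all $\#E$ are integer linear
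forms in $\x$.

The value of a counter is also such a form: its initial value, plus the
counts of its inc events, minus the counts of its dec events. Define the
form ${\rm at}_I$ as the total count of the inc, zero and dec events that
jump to $I$, plus 1 if $I$ is the initial instruction, minus
$\#{\rm inc}_I$ or $\#{\rm test}_I$ if $I$ is not halt. The remaining rows
of $B$ are
$$\begin{array}{ll}
{\rm inc}_I,\ {\rm test}_I: & {\rm at}_I,\\
{\rm flag}_I: & {\rm at}_I-(\mbox{the counter tested by $I$}),\\
{\rm zero}_I: & \#{\rm flag}_I-\#{\rm zero}_I,\\
{\rm dec}_I: & \#{\rm test}_I-\#{\rm flag}_I-\#{\rm dec}_I.
\end{array}$$
Suppose that ${\rm at}_I=1$, that the other at-forms vanish, and that the
forms in the last two lines vanish for all tests. This holds initially. If
$I$ is an addition, then only ${\rm inc}_I$ occurs. If $I$ is a test, then
${\rm test}_I$ occurs, together with ${\rm flag}_I$ when the counter is zero;
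in the next iteration only the correct one of ${\rm zero}_I$ and
${\rm dec}_I$ occurs. In both cases the supposition is restored for the next
instruction. If $I$ is halt, nothing occurs. No coordinate grows by more
than 1 in an iteration, and we take $\bet\cdot\x=1-{\rm at}_{\rm halt}$.
\end{proof}

\section{SUCCESS is undecidable for the identity matrix}
\label{sec:main}

The idea is as follows. Two vertices, the {\em movers}, take turns. Each
advances toward one group of stationary vertices, called {\em reservoirs},
and retreats from another group, which makes room for the other mover. The
angles between the reservoirs are chosen so that the displacements follow
$\Psi$. The remaining vertices are stuck because they block one another, and
the first of them is released exactly when the machine halts.

The $k$ indices are named as follows.
\begin{itemize}
\item The movers $a,b$, a further index $g$, and two chains $p_1,p_2,p_3$
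and $q_1,q_2,q_3$.
\item The reservoirs $J=J'\cup Z$, where $J'=X\cup Y\cup U\cup\{h\}$ and
$Z=\{z,z'\}$. Each of $X,Y,U$ is a copy of $\{1,\ldots,d\}$.
\item The {\em anchors}: $o_a,o_b,o_g,o_p,o_q$, one for each pair of
reservoirs, eight for each reservoir, and any number of unused ones.
\end{itemize}
Thus $k$ may be any integer above some constant $k_0$.

We first define a {\em reference position} $\bc_i$ for each vertex. For an
anchor $o$, let $\bc_o=\e_o$. Let $\eps>0$ be a small rational number, and
put $E_i(\w)=\e_i+\eps(\e_i-\w)$, so that $\e_i$ lies strictly between
$E_i(\w)$ and $\w$. The first chain is
\begin{equation}\label{eq:chain}
\bc_{p_3}=E_{p_3}\bigl((1-\eps)\e_{o_p}+\eps\w_p\bigr),\quad
\bc_{p_2}=E_{p_2}(\bc_{p_3}),\quad
\bc_{p_1}=E_{p_1}(\bc_{p_2}),
\end{equation}
where $\w_p$ will be specified shortly. The coefficient of $\w_p$ in
$\bc_{p_1}$ is $-\eps^4$. Therefore the point
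$$\bl_p=(\bc_{p_1}+\eps^4\w_p)/(1+\eps^4)$$
does not depend on $\w_p$. It is supported on $p_1,p_2,p_3,o_p$ and tends to
$\e_{p_1}$ as $\eps\to0$. The second chain and $\bl_q$ are defined in the
same way with $q$ in place of $p$.

For $i\in\{a,b\}$ let
$$\br_i=(\e_{o_i}+\bl_q)/2,\qquad \bc_i=E_i(\br_i),\qquad
\kappa=2(\e_i-\br_i)\cdot\bc_i.$$
The number $\kappa=2+2\eps(1+\|\br_i\|^2)$ is the same for both movers, and
we assume $\kappa\le2.1$. The reservoirs are constructed in
Lemma~\ref{lem:gram} from $\kappa$ and $\bl_p$. Once this is done, let
$$\bc_g=E_g\bigl((1-\eps)\e_{o_g}+\eps\w_g\bigr),$$
where $\w_g$ is the mean of the $\bc_j$ with $j\in\{a,b\}\cup U\cup Z$.
Finally, let $\w_p=\bc_g$, and let $\w_q$ be the mean of the $\bc_j$ with
$j\in X\cup Y\cup Z$. These definitions are not circular, because $\bl_p$
and $\bl_q$ are known in advance.

Put $J_a=J\setminus X$ and $J_b=X\cup Z$.

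\begin{lemma}\label{lem:gram}
There is an integer $D\ge40$, depending only on $d$, such that the following
holds for all small $\eps$. Let $G$ be a rational symmetric matrix indexed
by $J'$, with diagonal entries $D$ and all other entries in $[-1,1]$. Then
there are rational points
$$\bc_j=(1+\sigma_j)\e_j-\bo_j\qquad(j\in J),$$
where $\sigma_j$ is the coordinate sum of $\bo_j$, with these properties.
\begin{enumerate}
\item[\rm(i)] $\bo_j$ is a nonnegative combination of unit vectors of
anchors other than $o_g,o_p,o_q$, plus $\bl_p$ if $j=h$.
\item[\rm(ii)] For $i\in\{a,b\}$, the $o_i$ coordinate of $\bo_j$ is
$\kappa$ if $j\in J_i$ and $0$ otherwise.
\item[\rm(iii)] $\bc_z\cdot\bc_{z'}=2\kappa^2$ and
$\|\bc_z\|^2=\|\bc_{z'}\|^2=80-2\kappa^2$. For $i,j\in J'$, we have
$\bc_z\cdot\bc_j=\bc_{z'}\cdot\bc_j=40$ and $\bc_i\cdot\bc_j=40+G_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Begin with the terms prescribed by (ii) and the term $\bl_p$. Then
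$\bc_z\cdot\bc_{z'}$ is already correct. For every other pair $i\ne j$, the
inner product falls short of its target by some $\delta_{ij}\in(0,41]$.
Order $J$ with $z,z'$ first. If $i$ precedes $j$, give the anchor of this
pair the coefficient $1/|J|$ in $\bo_i$ and $|J|\delta_{ij}$ in $\bo_j$. Now
all products of distinct points are correct. The squared norms of $\bc_z$
and $\bc_{z'}$ are at most $(2+2\kappa)^2+2\kappa^2+1<50$, and the others
are bounded in terms of $d$. Choose $D\ge40$ above this bound. Every squared
norm is then below its target.

To raise $\|\bc_j\|^2$, give the eight anchors of $j$ the coefficients
$\mu\pm y_1,\ldots,\mu\pm y_4$. This affects no other inner product. If
$\beta$ was the $j$th coordinate of $\bc_j$, the squared norm grows by
$16\beta\mu+72\mu^2+2\|\y\|^2$. Choose a rational $\mu>0$ for which
$16\beta\mu+72\mu^2$ falls short of the required growth by an amount in
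$[0,2\mu^2]$. Every nonnegative rational is a sum of four rational squares,
so a rational $\y$ makes up the difference. Since $\|\y\|\le\mu$, the eight
coefficients are nonnegative.
\end{proof}

We apply the lemma to the symmetric matrix $G$ with diagonal $D$ and blocks
\begin{equation}\label{eq:G}
G_{YX}=\alpha I,\quad G_{UY}=I,\quad
G_{UX}=\rho I-\alpha(D-D^{-1})B,\quad G_{hX}=-\alpha\bet^T.
\end{equation}
Off-diagonal entries outside these blocks and their transposes are zero.
Here $\rho=\alpha/D$, and the rational $\alpha>0$ is small enough that all
off-diagonal entries lie in $[-1,1]$. In particular, $2\rho^2<1$.

\begin{lemma}\label{lem:ineq}
If $\eps$ is small enough, then for every index $i$ that is not an anchor,
the vector $\bn_i=\bc_i-\e_i$ satisfies
\begin{equation}\label{eq:ineq}
(\bc_i)_j<1,\qquad \bn_i\cdot(\e_j-\e_i)<0,\qquad
\bn_i\cdot(\bc_j-\bc_i)<0\qquad(j\ne i),
\end{equation}
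except that the last expression is zero when $i\in\{a,b\}$ and $j\in J_i$.
\end{lemma}

\begin{proof}
Let $\eps\to0$. The reservoirs stay bounded by (iii), so $\bc_j\to\e_j$ for
every $j\notin J$. Also, all entries of all $\bo_j$ are at least $-o(1)$.
This proves the first inequality.

Suppose $i\in J$. Then $\bn_i=\sigma_i\e_i-\bo_i$ with $\sigma_i\ge\kappa>2$,
which gives the second inequality. Since $\|\bc_i\|^2>70$, we have
$\bn_i\cdot\bc_i\ge\|\bc_i\|^2-\|\bc_i\|>60$. On the other hand,
$\bn_i\cdot\bc_j=\bc_i\cdot\bc_j\le41$ for $j\in J\setminus\{i\}$, and
$\bn_i\cdot\bc_j\le o(1)$ for $j\notin J$.

Suppose $i\notin J$. Then $\bn_i/\eps\to\e_i-\br$ for a point $\br\in P$
with $r_i=0$, and $(\e_i-\br)\cdot(\e_j-\e_i)\le-1$. This gives the second
inequality, and also the third for $j\notin J$. Now let $j\in J$. If $i$ is
not a mover, then $\br$ is the unit vector of one of
$p_2,p_3,o_p,q_2,q_3,o_q,o_g$. So $\br\cdot\bc_j=o(1)$ and
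$(\bc_j)_i\le o(1)$, whence $\bn_i\cdot(\bc_j-\bc_i)/\eps\le-1+o(1)$. If $i$
is a mover, then exactly
$$\bn_i\cdot(\bc_j-\bc_i)=\eps\bigl((\bo_j)_{o_i}-\kappa\bigr)/2,$$
and (ii) applies.
\end{proof}

Fix such an $\eps$. We next describe the displacements of the movers. Let
$\bar\bc=(\bc_z+\bc_{z'})/2$ and $\f_j=\bc_j-\bar\bc$ for $j\in J$. By (iii),
$\bar\bc\cdot\bc_j=40$ for all $j\in J$. Hence $\f_j\perp\bar\bc$, the
vectors $\f_j$ with $j\in J'$ have Gram matrix $G$, and they are orthogonal
to $\f_z$ and $\f_{z'}$.

For a mover $i$ and a small $\bt\in\R^{J'}$, let
\begin{equation}\label{eq:disp}
\bv_i(\bt)=\bar\bc+\lambda\Bigl(\bc_i-\bar\bc+\sum_{j\in J'}t_j\f_j\Bigr),
\end{equation}
where the scalar $\lambda$ minimizes the distance to $\e_i$. It is a rational
function of $\bt$. Since $\bn_i\cdot(\bar\bc-\bc_i)=0$ by
Lemma~\ref{lem:ineq}, we have $\lambda=1$ at $\bt=\bz$, so
$\bv_i(\bz)=\bc_i$. The vector $\bn=\bv_i(\bt)-\e_i$ is orthogonal to
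$\bar\bc-\bv_i(\bt)$. For $j\in J_i$, the vector $\f_j$ vanishes on the
support of $\bc_i$, by (i) and (ii). Therefore
\begin{equation}\label{eq:price}
\bn\cdot(\bc_j-\bv_i(\bt))=\bn\cdot\f_j=
\begin{cases}\lambda(G\bt)_j,& j\in J_i\setminus Z,\\
0,& j\in Z.\end{cases}
\end{equation}

Place the movers at $\bv_a(\bt)$ and $\bv_b(\bt')$, and all other vertices
at their reference positions. Assume that
\begin{equation}\label{eq:feas}
t_j+t'_j\le0\quad(j\in X\cup Y),\qquad
t_j\le0=t'_j\quad(j\in U\cup\{h\}).
\end{equation}
We check that $S$ is covered if $\bt,\bt'$ are small. The definitions express
each $\e_s$ as a convex combination of reference positions, where $\bl_p$ is
expanded in $\bc_{p_1}$ and $\w_p$, and likewise $\bl_q$. The points
$\bc_a,\bc_b$ occur only for $s=a,b,g$. There we substitute
$$\bc_a=\lambda^{-1}\bv_a(\bt)-\sum_{j\in J'}t_j\bc_j+
\Bigl(1-\lambda^{-1}+\sum_{j\in J'}t_j\Bigr)\bar\bc$$
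and its analogue for $b$. Positive coefficients stay positive, and
\eqref{eq:feas} makes the others nonnegative. So the $k$ points cover $S$,
and hence form a simplex. The carriers of the indices other than anchors are
\begin{equation}\label{eq:carriers}
\begin{array}{c|l}
s & C(s)\\ \hline
h & h,\ p_1,\ g,\ \mbox{anchors}\\
p_1 & p_1,\ p_2\\
p_2 & p_2,\ p_3\\
p_3 & p_3,\ o_p,\ g\\
g & g,\ o_g,\ a,\ b,\ U,\ Z,\ \{j\in X\cup Y\cup\{h\}:t_j+t'_j<0\}\\
a & a,\ o_a,\ q_1,\ X,\ Y,\ Z,\ \{j\in U\cup\{h\}:t_j<0\}\\
b & b,\ o_b,\ q_1,\ X,\ Y,\ Z\\
q_1 & q_1,\ q_2\\
q_2 & q_2,\ q_3\\
q_3 & q_3,\ o_q,\ X,\ Y,\ Z\\
j\in J\setminus\{h\} & j,\ \mbox{anchors}
\end{array}
\end{equation}
where ``anchors'' stands for some anchors other than $o_g,o_p,o_q$. From now
on, ``small'' means small enough for this table to hold, for $\lambda$ to be
positive, and for the strict inequalities \eqref{eq:ineq} to survive the
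displacement of the movers.

Last, we encode the input. With blocks in the order $X,Y,U,h$, let
$$\bt^a(\x)=\bigl(-\x,\ \rho\Psi(\x),\ -\alpha(B\x)_+,\
-\rho\,\bet\cdot\x\bigr),\qquad
\bt^b(\x)=(\x,\ -\x/\rho,\ \bz,\ 0).$$
Substitution into \eqref{eq:G} gives
\begin{equation}\label{eq:kkt}
\begin{gathered}
(G\bt^a(\x))_Y=\bz,\qquad (G\bt^a(\x))_h=0,\qquad (G\bt^b(\x))_X=\bz,\\
(G\bt^a(\x))_U=\alpha(D-D^{-1})\bigl(B\x-(B\x)_+\bigr)\le\bz.
\end{gathered}
\end{equation}
Let $\bxi_m=\delta\rho^{2m}\x^m/\|\x^0\|_\infty$, with $\x^m$ as in
Lemma~\ref{lem:machine}. Then $\bz<\bxi_{m+1}=\rho^2\Psi(\bxi_m)\le\bxi_m$.
Hence one rational $\delta>0$, independent of $n$ and $m$, makes all
$\bt^a(\bxi_m)$ and $\bt^b(\bxi_m)$ small. Define two kinds of states of the
movers:
$$\mathcal A_m:\ (\bt,\bt')=(\bt^a(\bxi_m),\bt^b(\bxi_m)),\qquad
\mathcal B_m:\ (\bt,\bt')=(\bt^a(\bxi_m),\bt^b(\bxi_{m+1})).$$
In $\mathcal A_m$, the sum $\bt+\bt'$ is zero on $X$ and
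$(\bxi_{m+1}-\bxi_m)/\rho$ on $Y$. In $\mathcal B_m$, it is
$\bxi_{m+1}-\bxi_m$ on $X$ and zero on $Y$. So \eqref{eq:feas} holds in both.

Let $T_n$ be the simplex with the movers in state $\mathcal A_0$ and all
other vertices in reference position. It contains $S$, is rational, and is
computable from $n$.

\begin{theorem}\label{thm:main}
Let $k\ge k_0$, let $S=\{\e_1,\ldots,\e_k\}$, and let $P$ be the convex hull
of $S$. In every run from $T_n$, every step has a unique optimum. If
$n\in K$, every fair run reaches $T=P$ after finitely many steps. If
$n\notin K$, then in every run some vertex stays forever at distance greater
than $2$ from $P$.
\end{theorem}

\begin{proof}
Say that $i$ is {\em home} if $\bv_i=\e_i$. Order the indices other than
anchors by
\begin{gather*}
h\to p_1\to p_2\to p_3\to g\to\{a,b\}\to q_1\to q_2\to q_3\to X\cup Y\cup Z,\\
g\to U.
\end{gather*}
We show that every step preserves the following description. The anchors are
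home. Any other vertex is home only if all its predecessors are. A vertex
that is not home is in reference position, except that movers are placed as
in a state $\mathcal A_m$ or $\mathcal B_m$. Its carrier is given by
\eqref{eq:carriers}. The vertex $h$ is home only if $m\ge m_0$.

The inequalities in Lemma~\ref{lem:step}(a) are not harmed when another
vertex $j$ goes home, because
$\bn\cdot(\e_j-\bv_i)=\bn\cdot(\e_j-\e_i)-\|\bn\|^2<0$. So
Lemmas~\ref{lem:step} and~\ref{lem:ineq} give three rules, each with a
unique optimum. A vertex at home stays there. A vertex that lies in no
carrier but its own goes home at its next step. A vertex other than a mover
stays put if it is {\em locked}, meaning blocked toward all other indices.

Consider first a step at a mover while $g$ is not home. Outside $J$, the
carriers $C(a)$ and $C(g)$ share only $a$. Thus $a$ is blocked toward every
other index outside $J$, and the same holds for $b$.

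In state $\mathcal A_m$, the carrier $C(g)$ omits $X$, so $a$ is blocked
toward $X$. By \eqref{eq:price} and \eqref{eq:kkt}, the quantity
$\bn\cdot(\bc_j-\bv_a)$ is zero for $j\in Y\cup Z\cup\{h\}$ and nonpositive
for $j\in U$. If it is negative for some $j\in U$, then $t_j=0$, so $C(a)$
blocks $a$ toward $j$. Similarly, if $h$ is home then $t_h=0$, and $C(a)$
blocks $a$ toward $h$. By Lemma~\ref{lem:step}(a), the position of $a$ in
$\mathcal A_m$ is its unique optimum.

In state $\mathcal B_m$, the mover $b$ is blocked toward $Y$ by $C(g)$, and
toward $U\cup\{h\}$ by $C(b)$. For $j\in X\cup Z$ we have
$\bn\cdot(\bc_j-\bv_b)=0$. So the position of $b$ in $\mathcal B_m$ is its
unique optimum.

Now $\mathcal A_m$ and $\mathcal B_m$ differ only in $\bv_b$, on which $F_b$
does not depend. Likewise $\mathcal B_m$ and $\mathcal A_{m+1}$ differ only
in $\bv_a$. Therefore steps at the movers act as
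$$\mathcal A_m\stackrel{b}{\longrightarrow}\mathcal B_m
\stackrel{a}{\longrightarrow}\mathcal A_{m+1},$$
and a step out of turn changes nothing. Once $g$ is home, each mover lies
only in its own carrier, and its next step takes it home.

Next consider $h$. If $m<m_0$, then $t_h<0$ and
$C(h)\cap C(a)\cap C(g)=\{h\}$, so $h$ is locked. If $m\ge m_0$, then $\bt$
vanishes on $U\cup\{h\}$. In that case $h$ lies only in its own carrier, and
$C(a)$ omits $U$.

Finally, let $i$ be any other index in the ordering, and let $s$ be an
immediate predecessor of $i$. If $s$ is not home, then \eqref{eq:carriers}
shows that $C(s)\cap C(i)=\{i\}$, so $i$ is locked. If all predecessors of
$i$ are home, then $m\ge m_0$, and \eqref{eq:carriers} shows that $i$ lies
only in its own carrier. This completes the induction.

If $n\notin K$, then $h$ is locked forever, at distance
$\|\bn_h\|\ge\sigma_h>2$ from $P$. If $n\in K$, a fair run reaches
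$\mathcal A_{m_0}$, after which all vertices go home in an order compatible
with the one displayed.
\end{proof}

In particular, it is undecidable whether the cyclic search succeeds on this
instance. Allowing a tolerance does not help, since the failing runs miss
$P$ by more than its diameter. Moreover, no computable function of the bit
length of the starting simplex bounds the number of sweeps needed by the
cyclic runs that do succeed, since such a bound would decide $K$.

\section{ONE-VERTEX CONNECTIVITY is undecidable}
\label{sec:conn}

We now drop the criterion and allow every one-vertex move between solutions.
The construction is independent of the previous one. We describe $S$, $P$
and $T$ by generators of cones; scaling each generator to coordinate sum 1
returns us to the affine setting.

Encode a configuration of the machine as a point of $Q=[0,1]^3$. The first
coordinate is a rational label of the instruction, and a counter value $m$ is
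stored as $2^{-m}$. An addition halves a coordinate. A test leaves the
coordinate alone if it equals 1, and doubles it if it is at most $1/2$. So
the machine is a partial map $f:Q\to Q$ that is affine on each of finitely
many disjoint closed boxes. Let $\x_n$ encode the start on input $n$, and
let $\x_*$, which lies in no box, encode the halting configuration. Let
$\sim$ be the equivalence relation on $Q$ generated by $\x\sim f(\x)$. The
orbit of $\x$ reaches $\x_*$ exactly when that of $f(\x)$ does. Hence
$\x_n\sim\x_*$ if and only if $n\in K$.

We use three {\em registers} $\y_1,\y_2,\y_3\in Q$ and a set $L$ of
{\em links}, each a condition on two registers. The links are $\y_1=\y_2$;
$\y_1=\y_3$; and, for each box, the condition that $\y_2$ lies in the box
and $\y_3=f(\y_2)$. The instance will force at least one link to hold at all
times. Write link $l$ as a finite system
$$\varphi_{r1}(\y_1)+\varphi_{r2}(\y_2)+\varphi_{r3}(\y_3)\le\beta_r
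\qquad(r\in R_l),$$
with rational affine functions $\varphi_{ri}$ that are zero for the register
not involved. For use in the next section, write $\y_1=\y_2=\y_3=\x_*$ in
the same way with an index set $R_*$. Let $R$ be the disjoint union of all
these index sets. After shifting and scaling, $0\le\varphi_{ri}\le1/3$ on
$Q$. Then $\beta_r\ge0$, since each system is satisfiable.

The coordinates are the anchors $R\cup\{o\}$, the links, the registers
$1,2,3$, and two more indices $g,h$. Write $\one_I=\sum_{i\in I}\e_i$ and
$\bu_i(\y)=\e_i+\sum_{r\in R}\varphi_{ri}(\y)\e_r$. The cone $P$ is
generated by the unit vectors of the anchors and by
$$\bu_i(\y),\qquad \e_l+\one_{R_l},\qquad \e_l+\e_o,\qquad
\e_g+\one_\Lambda,\qquad \e_h+\e_l,$$
for all registers $i$, vertices $\y$ of $Q$, links $l$, and sets
$\Lambda\subset L$. The set $S$ consists of the unit vectors of the anchors,
the vectors $\e_i+\e_o+\one_R$ for every register or link $i$, and
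$$\begin{array}{ll}
\s_g=\e_g+\one_L+\one_R, & \s_h=\e_h+\one_L+\one_R+|L|\e_o,\\[2pt]
\s_{gh}=\e_g+\s_h, &
\s_0=\e_1+\e_2+\e_3+\one_L+\sum_{r\in R}(1+\beta_r)\e_r+|L|\e_o.
\end{array}$$

Here is a family of solutions. Choose register values $\y_i$, a set
$\Lambda$ of links that they satisfy, a subset $\Lambda'\subset\Lambda$, and
$l_0\in\Lambda'$. Take the unit vectors of the anchors, together with
$$\bv_i=\bu_i(\y_i),\quad
\bv_l=\begin{cases}\e_l+\one_{R_l},&l\in\Lambda,\\
\e_l+\e_o,&l\notin\Lambda,\end{cases}\quad
\bv_g=\e_g+\one_{L\setminus\Lambda'},\quad \bv_h=\e_h+\e_{l_0}.$$
To see that a point of $S$ is covered, subtract from it those of
$\bv_g,\bv_h,\bv_1,\bv_2,\bv_3$ whose indices lie in its support. Then
subtract the $\bv_l$ whose link coordinates remain; for $\s_g$ these have
$l\in\Lambda'$. What is left is a nonnegative vector supported on the
anchors. In particular $S\subset P$. Also $S$ spans the space, so $(S,P)$ is
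a valid instance. Let $T(\x)$ be the solution in which all registers equal
$\x$ and $\Lambda=\Lambda'$ consists of the link $\y_1=\y_2$.

\begin{theorem}\label{thm:conn}
For this fixed instance, $T(\x_n)$ and $T(\x_*)$ are joined by one-vertex
moves through solutions if and only if $n\in K$.
\end{theorem}

\begin{proof}
Suppose $\Lambda=\Lambda'=\{l\}$. The register not involved in $l$ can be
changed arbitrarily in one move. If another link $l'$ holds, we can pass to
it in five moves: add $l'$ to $\Lambda$, add it to $\Lambda'$, set $l_0=l'$,
and remove $l$ from $\Lambda'$ and then from $\Lambda$. Starting from
$T(\x)$, set $\y_3=f(\x)$ and pass to the link of the box containing $\x$.
Set $\y_1=f(\x)$ and pass to $\y_1=\y_3$. Set $\y_2=f(\x)$ and pass to
$\y_1=\y_2$. We have reached $T(f(\x))$. This proves the ``if'' direction.

For the converse, we attach to every solution $T$ a class of $\sim$ that no
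move can change. We first identify the generators of $T$ by counting
supports, as in the NP-hardness proof of \cite{Vavasis}. They are
nonnegative, so if $S$ contains a basis of a coordinate subspace $\R^I$, then
exactly $|I|$ of them lie in $\R^I$. Apply this to each single anchor; to the
anchors with one register or link; and to the anchors and links with one of
$g,h$. It follows that the generators can be uniquely labeled and scaled so
that $\bv_i-\e_i$ is zero for an anchor, is supported on the anchors for a
register or link, and is supported on the anchors and links for $i=g,h$.

The list of generators of $P$ now gives three facts. For each register, the
set $Y_i=\{\y\in Q:\bu_i(\y)\le\bv_i\}$ is nonempty. If $(\bv_l)_o=0$, in
which case we call the link $l$ {\em closed}, then $\bv_l\ge\e_l+\one_{R_l}$.
And $(\bv_h)_l>0$ for at least one link $l$.

Every link with $(\bv_h)_l>0$ is closed. Indeed, the coefficient of $\bv_l$
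in $\s_{gh}$ is $1-(\bv_g)_l-(\bv_h)_l\ge0$. Its coefficient
$1-(\bv_g)_l$ in $\s_g$ is therefore positive, while $(\s_g)_o=0$.

All register and link generators have coefficient 1 in $\s_0$. So for a
closed link $l$ and $r\in R_l$, we get
$(\bv_1+\bv_2+\bv_3)_r\le\beta_r$. If $l$ involves the registers $i$ and
$j$, then every pair in $Y_i\times Y_j$ satisfies $l$. Hence $Y_i\cup Y_j$
lies in one class of $\sim$. Any two links share a register, so all closed
links give the same class, which we call $[T]$.

A move changes one generator and keeps all labels. If it changes a link
generator, then the registers are unchanged, and a link with $(\bv_h)_l>0$
is closed both before and after. Otherwise a closed link stays closed, and at
least one of its two registers is unchanged. In both cases $[T]$ is
preserved. Since $[T(\x)]$ is the class of $\x$, the theorem follows.
\end{proof}

\section{Other criteria}
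\label{sec:other}

Theorem~\ref{thm:main} uses the geometry of the 2-norm. We now show that no
other choice makes SUCCESS decidable. By a {\em criterion} we mean any
nonnegative function of the position of a vertex that vanishes exactly on
the outer polyhedron.

Let $(S,P)$ be the instance of Section~\ref{sec:conn}, and let
$\p=\sum_{i=1}^3\bu_i(\x_*)$. Then $\p\in T(\x_*)$. Conversely, if a
solution $T$ contains $\p$, then $\bv_1+\bv_2+\bv_3\le\p$. The coordinates
in $R_*$ then force $Y_1=Y_2=Y_3=\{\x_*\}$, so $[T]$ is the class of $\x_*$.

The sum of the points of $S$ is interior to the cone generated by $S$. Let
$\w$ be a positive integer multiple of it so large that $\w+\p$ lies in this
cone. Let $N$ be an integer greater than the coordinate sum of $\w$. Add a
coordinate $z$, let $P'$ be generated by $P$ and $\e_z$, and let
$$S'=S\cup\{N\e_z+\p,\ N\e_z+\e_o\}.$$
Any solution of $(S,P)$, together with $\bv_z=N\e_z-\w$, covers $S'$. Let
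$T'_n$ be the simplex obtained in this way from $T(\x_n)$. Only one of its
vertices lies outside $P'$.

\begin{theorem}
The fixed instance $(S',P')$ has a solution. For every criterion, some run
from $T'_n$ succeeds if and only if $n\in K$.
\end{theorem}

\begin{proof}
Adjoining $\e_z$ to $T(\x_*)$ gives a solution. For a vertex already in
$P'$, the optimal positions are exactly the points of $F_i\cap P'$, whatever
the criterion. So if $n\in K$, the moves from $T(\x_n)$ to $T(\x_*)$ are
legitimate steps, and one more step takes $\bv_z$ to $\e_z$.

Conversely, we claim that throughout any run $\bv_z$ has positive $z$
coordinate, and the other vertices form a solution $T$ of $(S,P)$. A step at
$z$ preserves this, since $S'$ must remain covered. A step at another vertex
ends in $P'$, so all $z$ coordinates stay nonnegative. Then $S$ must be
covered by the vertices whose $z$ coordinate is zero. Since $S$ spans that
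hyperplane, the moved vertex lies in it, and hence in $P$. This proves the
claim. By the proof of Theorem~\ref{thm:conn}, $[T]$ is always the class of
$\x_n$.

If the run succeeds, scale the final $\bv_z$ to $N\e_z+\y$ with $\y\in P$.
Both $\p-\y$ and $\e_o-\y$ lie in $T$ and so are nonnegative. Since $p_o=0$,
this forces $\y=\bz$. Thus $\p\in T$, so $\x_n\sim\x_*$ and $n\in K$.
\end{proof}

This theorem concerns the existence of a good order of steps and a good way
of breaking ties, whereas Theorem~\ref{thm:main} applies to every fair run.
All three theorems are worst-case statements in exact arithmetic. They say
nothing about random starting simplices, and we have not tried to minimize
the dimension.

\section{Acknowledgement}
Besides the sources cited above, two borrowed ideas should be named. Storing
counters as powers of $1/2$ is a standard device in the study of piecewise
affine maps; see \cite{KCG} for encodings of this kind. The rule that one
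link may be released only after another has been engaged is in the spirit of
the constraint logic of Hearn and Demaine \cite{HD}.

\end{document}
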